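\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\title{Exact Error Rates for Generalized Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case error of least squares penalized by the $\ell_1$ norm and a sum of group-wise $\ell_\alpha$ norms, for every $\alpha\in[1,\infty]$, under Gaussian design. For $s$ nonzero coefficients in $k$ of $G$ equal groups, the cost $k\log(eG/k)$ of locating the groups is multiplied by $(s/k)^\gamma$, where $\gamma=2/\alpha-1$ for $\alpha\le2$ and $\gamma=(\alpha-2)/(2\alpha-2)$ for $\alpha\ge2$. An explicit tuning attains the resulting rate. No deterministic group weights and no data-dependent penalty levels improve on it. Hence the sparse-group LASSO is the only member of the family that is minimax rate optimal at all sparsity levels. For isotropic designs and every $\alpha>1$, including $\alpha=2$, we also find the leading constant of the error and the sharp sample size for stable estimation.
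\end{abstract}

\section{Introduction}
In many regression problems the covariates form known groups, few groups are relevant, and few covariates matter inside a relevant group. The sparse-group LASSO \cite{simon} addresses this by adding the penalties of the LASSO \cite{tibshirani} and the group LASSO \cite{yuan}.

Zhang \cite{zhang} replaced the Euclidean group norms by arbitrary $\ell_{\alpha_g}$ norms and gave a single error bound for the whole family \cite[Theorem 3]{zhang}. That theorem assumes a lower eigenvalue inequality on all of $\R^p$, which forces $n\ge p$. For identity covariance and equally weighted groups of size $d\ge2$, its bound on the squared error is at least of order $\sigma^2kd/n$, however sparse the $k$ active groups are.

Sharper results are known for particular members of the family. Negahban et al.\ \cite{negahban} treat pure group penalties, and Bellec et al.\ \cite{blt} obtain the minimax rate for the LASSO. For $\alpha=2$, Cai et al.\ \cite{cai} prove the minimax lower bound $\sigma^2\{k\log(eG/k)+s\log(ekd/s)\}/n$ and nearly match it. Li et al.\ \cite{li} match it up to a constant factor under restricted eigenvalue conditions. To our knowledge, neither the rate of the double penalty for $\alpha\notin\{1,2\}$ nor the leading constant for $\alpha=2$ was known.

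We make two contributions. First, we find the exact order of the worst-case error for all $\alpha$ and all sparsity levels, with constants that do not depend on $\alpha$ (Theorem \ref{thm_main}). The same quantity gives the necessary and sufficient sample size. Second, we compute the leading constant for each $\alpha>1$ (Theorem \ref{thm_sharp}). Both results rest on upper and lower bounds that allow arbitrary group sizes, weights and exponents. The lower bound holds for all penalty levels simultaneously, so it covers cross-validation and even tuning by an oracle.

Several of our tools come from earlier work. Measuring a penalty by the Gaussian distance to its subdifferential is standard \cite{chandrasekaran,almt,foygel}. Oymak et al.\ \cite{oth}, building on Stojnic \cite{stojnic}, relate this distance to the small-noise error at a fixed tuning, using linearization and Gordon's inequality in both directions. Directions that decrease several norms at once are used in \cite{oymak,kliesch} for noiseless lower bounds. Playing the bias at large signals against the noise follows Bellec \cite{bellec}.

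\section{Preliminary}
\paragraph{Notation.}
The set $\{1,\dots,p\}$ is partitioned into groups $(1),\dots,(G)$ of sizes $p_g$. We write $\B_q$ for the unit $\ell_q$ ball, $S_a$ for coordinate-wise soft thresholding at level $a$, and $\dist$ for Euclidean distance. The vector $z$ is standard Gaussian. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, are absolute. For $1\le k\le\min(s,G)$, let $\F(s,k)$ be the set of vectors with at most $s$ nonzero entries and at most $k$ nonzero groups ($k$ is called $s_G$ in \cite{zhang}). Put
\[
r=s/k,\qquad L=\log(eG/k).
\]

\paragraph{Generalized double sparse model.}
We observe $y=X\beta^*+\varepsilon\in\R^n$, where the rows of $X$ are independent $\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. The noise is independent of $X$. Only its length matters, so we condition on it and treat it as a fixed vector. Write $\|h\|_\Sigma=\|\Sigma^{1/2}h\|_2$ and $\zeta=\Sigma^{1/2}z$. Given deterministic weights $w_g>0$ and exponents $\alpha_g\in[1,\infty]$ with conjugates $q_g=\alpha_g/(\alpha_g-1)$, let
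\[
\Omega_1(\beta)=\|\beta\|_1,\qquad \Omega_2(\beta)=\sum_{g=1}^Gw_g\|\beta_{(g)}\|_{\alpha_g}.
\]
For $\lambda>0$ and $\tau\in[0,1]$, the estimator $\hat\beta$ of \cite{zhang} is any solution of
\begin{equation}\label{est}
\min_\beta\ \|y-X\beta\|_2^2+\lambda\big(\tau\Omega_1(\beta)+(1-\tau)\Omega_2(\beta)\big).
\end{equation}
In upper bounds we specify the tuning by $a,b\ge0$, not both zero, and $\nu>1$:
\begin{equation}\label{param}
\lambda\tau=2\nu\sigma\sqrt n\,a,\qquad \lambda(1-\tau)=2\nu\sigma\sqrt n\,b .
\end{equation}

\section{Width of the double sparsity norm}
Let $\partial_{a,b}(\beta)$ be the subdifferential of $a\Omega_1+b\Omega_2$ at $\beta$. Its support function $f_{a,b}$ is the directional derivative at $\beta$. Define
\begin{equation}\label{width}
W(a,b;\beta)=\E\max_{\|h\|_\Sigma\le1}\{\langle\zeta,h\rangle-f_{a,b}(h)\}=\E\dist\big(z,\Sigma^{-1/2}\partial_{a,b}(\beta)\big),
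\end{equation}
and, for $\beta\ne0$,
\[
W_*(\beta)=\inf_{a,b\ge0}W(a,b;\beta),\qquad
\Gamma(\beta)=\max_{j=1,2}\ \max_{h\ne0}\frac{\Omega_j(h)/\|h\|_\Sigma}{\Omega_j(\beta)/\|\beta\|_\Sigma}.
\]

We first bound $W$ for all parameter values. Given the element-wise level $a$, the following group level is enough to suppress the noise in an inactive group:
\[
b_g^\circ(a)=\begin{cases}
\min_{2\le u\le q_g}2\sqrt u\,(p_ge^{-a^2/2})^{1/u}+\sqrt{2L},&\alpha_g\le2,\\[2pt]
2\sqrt{q_g}\,(p_ge^{-a^2/8})^{1/q_g}+\sqrt{2L}\,\min\{p_g,8L/a^2\}^{1/q_g-1/2},&\alpha_g>2.
\end{cases}
\]

\begin{lemma}[Explicit bound]\label{lem_explicit}
Suppose that $\Sigma\succeq\kappa^2I$ with $\kappa>0$, and that $\Sigma_{(g)(g)}\preceq I$ for all $g$. Let $\beta\in\F(s,k)$ have $s_g$ nonzero entries in group $g$. Put $T=\{g:s_g>0\}$ and $\mathcal V=\{g:bw_g<b_g^\circ(a)\}$. Then
\begin{equation}\label{explicit}
\kappa W(a,b;\beta)\le a\sqrt s+b\Big(\sum_{g\in T}w_g^2s_g^{(2/\alpha_g-1)_+}\Big)^{1/2}+\Big(2s+e^{-a^2/2}\sum_{g\in T\cup\mathcal V}p_g\Big)^{1/2}.
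\end{equation}
\end{lemma}

For groups of a common size, the width can be optimized in closed form.

\begin{assumption}\label{ass_equal}
We have $p_g\equiv d$, $\alpha_g\equiv\alpha\in[1,\infty]$, $1\le r\le d$, and $\kappa^2I\preceq\Sigma\preceq I$ with $\kappa>0$.
\end{assumption}

Under this assumption, put $q=\alpha/(\alpha-1)$ and
\[
M=\log\frac{ed}{r},\qquad \gamma=1-\min\Big\{\frac q2,\frac2q\Big\},\qquad
\chi=\begin{cases}q,&\alpha\le2,\\ \gamma\log r,&\alpha>2.\end{cases}
\]
Our rate is
\begin{equation}\label{rate}
\boxed{\,R_\alpha=s\log\frac{ekd}{s}+k\Big(\frac sk\Big)^{\gamma}\log\frac{eG}{k}+s\min\Big\{\log\frac{eG}{k},\,\chi\Big\}\,}
\end{equation}
that is, $R_\alpha=sM+kLr^\gamma+s\min\{L,\chi\}$. The corresponding tuning is $w_g\equiv1$ and
\begin{equation}\label{tuning}
(a,b)=\begin{cases}
\big(\sqrt{2\log(ep/s)},\ 0\big),&L\le\chi,\\
\big(\sqrt{2M},\ 2\sqrt q\,r^{1/q}+\sqrt{2L}\big),&L>\chi,\ \alpha\le2,\\
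\big(\sqrt{8(M+\chi+Lr^{-q/2})},\ 3\sqrt r+\sqrt{2Lr^\gamma}\big),&L>\chi,\ \alpha>2.
\end{cases}
\end{equation}

\begin{lemma}[Order of the width]\label{lem_order}
Let Assumption \ref{ass_equal} hold.
\begin{enumerate}
\item[(i)] With $w_g\equiv1$ and \eqref{tuning}, the right side of \eqref{explicit} is at most $C\sqrt{R_\alpha}$ for all $\beta\in\F(s,k)$.
\item[(ii)] For any weights there is a nonzero $\beta^0\in\F(s,k)$ with $W_*(\beta^0)^2\ge c\kappa^2R_\alpha$ and $\Gamma(\beta^0)\le p/\kappa$.
\end{enumerate}
\end{lemma}

For the leading constant we consider sequences of problems. No relation between the four growth rates below is required.

\begin{assumption}\label{ass_limit}
Assumption \ref{ass_equal} holds with $\Sigma=I$ and a fixed $\alpha\in(1,\infty]$, and $k$, $r$, $d/r$ and $G/k$ tend to infinity.
\end{assumption}

For $1\le q<2$ and $A,B\ge0$, define
\[
\Theta_q(A,B)=\min\big\{x_1^2+x_2^2:\ x_1,x_2\ge0,\ \ (x_1+x_2u)^2\ge A+Bu^q\text{ for all }u\ge0\big\},
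\]
and set
\begin{equation}\label{Delta}
\Delta_\alpha=\begin{cases}
2\big(\sqrt{sM}+\sqrt{kLr^\gamma}\big)^2,&1<\alpha\le2,\\[2pt]
2\,\Theta_q\big(sM+s\min\{L,\chi\},\ kLr^\gamma\big),&2<\alpha\le\infty.
\end{cases}
\end{equation}

\begin{lemma}[Leading constant]\label{lem_const}
Let Assumption \ref{ass_limit} hold. For $w_g\equiv1$ there is a sequence $(a,b)$ with $\sup_{\beta\in\F(s,k)}W(a,b;\beta)^2\le(1+o(1))\Delta_\alpha$. For any weights, the vector $\beta^0$ constructed for Lemma \ref{lem_order} satisfies $W_*(\beta^0)^2\ge(1-o(1))\Delta_\alpha$.
\end{lemma}

\begin{remark}\label{rem_theta}
By Cauchy--Schwarz, $\Theta_q(A,B)\ge\max_{u\ge0}(A+Bu^q)/(1+u^2)$. If $\sqrt{A+Bu^q}$ is concave, its tangent line at the maximizer is feasible and gives equality. Thus, with $\gamma=1-q/2$,
\[
\Theta_q(A,0)=A,\qquad \Theta_q(0,B)=\gamma^\gamma(1-\gamma)^{1-\gamma}B,\qquad \Theta_1(A,B)=\tfrac12\big(A+\sqrt{A^2+B^2}\big).
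\]
\end{remark}

Finally, we need a technical link between $W_*$ and the directions along which neither norm increases. For one norm, comparisons of this kind appear in \cite[Theorem 4.3]{almt} and \cite[Proposition 1]{foygel}. Write $\omega(H)=\E\max_{h\in H}\langle\zeta,h\rangle$.

\begin{lemma}[Common descent directions]\label{lem_swap}
Let $\beta\ne0$ and $U=\{h:\|h\|_\Sigma\le1,\ f_{1,0}(h)\le0,\ f_{0,1}(h)\le0\}$. Then $\omega(U)\ge W_*(\beta)-4$.
\end{lemma}

\section{Sharp convergence rates for exact sparsity}
The first two theorems allow arbitrary $\Sigma$ and $(p_g,w_g,\alpha_g)$. They show that $W$ controls the error from above and from below.

\begin{theorem}\label{thm_upper}
Let $\sigma>0$ and $\|\varepsilon\|_2\le\sigma\sqrt n$, and use the tuning \eqref{param}. Let $x>0$ and $\bar W\ge W(a,b;\beta^*)+1+x$, and suppose that $\vartheta=\frac{\nu}{\nu-1}\bar W/\sqrt n<1$. With probability at least $1-2e^{-x^2/2}$, every solution of \eqref{est} satisfies
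\[
\|\hat\beta-\beta^*\|_\Sigma\le\frac{\nu}{(1-\vartheta)^2}\,\frac{\sigma\bar W}{\sqrt n}.
\]
In particular, let the hypotheses of Lemma \ref{lem_explicit} hold for $\beta^*$, and let $Q$ be at least the right side of \eqref{explicit}. If $\nu=2$ and $n\ge144Q^2/\kappa^2$, then with probability at least $1-2e^{-Q^2/2}$,
\begin{equation}\label{general}
\|\hat\beta-\beta^*\|_2\le\frac{24\,\sigma Q}{\kappa^2\sqrt n}.
\end{equation}
\end{theorem}

Inequality \eqref{general} covers the same family of penalties as \cite[Theorem 3]{zhang} and allows $p\gg n$.

\begin{theorem}\label{thm_lower}
Let $\sigma\ge0$, $\|\varepsilon\|_2\ge\sigma\sqrt n$, $\beta^0\ne0$ and $\eta\in(0,1)$. Let $\rho>0$ satisfy
\begin{equation}\label{rho}
\frac{n\rho^2}{\sigma^2+\rho^2}\le(1-\eta)^2W_*(\beta^0)^2 .
\end{equation}
There is $t_0$, not depending on $X$ or $\varepsilon$, such that the following holds for $\beta^*=t\beta^0$ with $t\ge t_0$. With probability at least $1-C\Gamma(\beta^0)^2\eta^{-6}\exp\{-c\eta^4W_*(\beta^0)^2\}$, all solutions of \eqref{est}, for all $\lambda>0$ and $\tau\in[0,1]$, satisfy $\|\hat\beta-\beta^*\|_\Sigma>\rho$.
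\end{theorem}

Condition \eqref{rho} holds for $\rho\le(1-\eta)\sigma W_*/\sqrt n$, and it holds for every $\rho$ if $n\le(1-\eta)^2W_*^2$. We can now state the main result. Below, $\inf_{\lambda,\tau}$ also runs over all solutions of \eqref{est}.

\begin{theorem}\label{thm_main}
Let Assumption \ref{ass_equal} hold and let $\sigma>0$.
\begin{enumerate}
\item[(i)] Suppose that $\|\varepsilon\|_2\le\sigma\sqrt n$ and $n\ge CR_\alpha/\kappa^2$. Use $w_g\equiv1$ and \eqref{param}, \eqref{tuning} with $\nu=2$. For each $\beta^*\in\F(s,k)$, with probability at least $1-2e^{-R_\alpha}$,
\[
\|\hat\beta-\beta^*\|_2^2\le\frac{C}{\kappa^4}\,\frac{\sigma^2R_\alpha}{n}.
\]
\item[(ii)] Suppose that $\|\varepsilon\|_2\ge\sigma\sqrt n$. For any $n$ and any weights, there is $\beta^*\in\F(s,k)$ such that, with probability at least $1-C(p/\kappa)^2e^{-c\kappa^2R_\alpha}$,
\[
\inf_{\lambda,\tau}\|\hat\beta-\beta^*\|_2^2\ge c\kappa^2\,\frac{\sigma^2R_\alpha}{n}.
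\]
If $n\le c\kappa^2R_\alpha$, the right side may be replaced by any prescribed number.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $\log p\le\log k+L+rM$, we have
\begin{equation}\label{logp}
R_\alpha\ge sM+kL\ge\frac{k}{1+\log k}\log p .
\end{equation}
So the probability in (ii) is close to one once $k$ exceeds a constant depending on $\kappa$. For smaller $k$ the bound is vacuous only when $R_\alpha$ is of order $\log(ep)$, and then $R_\alpha$ is already of the minimax order $sM+kL$.
\end{remark}

\begin{theorem}\label{thm_sharp}
Let Assumption \ref{ass_limit} hold, let $\|\varepsilon\|_2^2/n\to\sigma^2>0$ in probability, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $n/\Delta_\alpha\to\infty$, then some deterministic tuning with $w_g\equiv1$ satisfies
\[
\sup_{\beta^*\in\F(s,k)}P\Big(\|\hat\beta-\beta^*\|_2^2>(1+\eta)\frac{\sigma^2\Delta_\alpha}{n}\Big)\to0 .
\]
Conversely, for any weights there are $\beta^*\in\F(s,k)$ with
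\[
P\Big(\inf_{\lambda,\tau}\|\hat\beta-\beta^*\|_2^2<(1-\eta)\frac{\sigma^2\Delta_\alpha}{n}\Big)\to0 .
\]
\item[(ii)] If $n\ge(1+\eta)\Delta_\alpha$, then some deterministic tuning gives $\|\hat\beta-\beta^*\|_2\le C_\eta\sigma$ with probability tending to one, uniformly over $\F(s,k)$, where $C_\eta$ depends only on $\eta$. If $n\le(1-\eta)\Delta_\alpha$, then for any weights and any sequence $\rho>0$ there are $\beta^*\in\F(s,k)$ with $P(\inf_{\lambda,\tau}\|\hat\beta-\beta^*\|_2\ge\rho)\to1$.
\end{enumerate}
\end{theorem}

We now go through the exponents. Statements about $\Delta_\alpha$ refer to Assumption \ref{ass_limit}.

\paragraph{(1). $\bm{\alpha\equiv1}$:} Here $R_1\asymp s\log(ep/s)$, the LASSO rate of \cite{blt}. Group weights do not improve it on $\F(s,k)$.

\paragraph{(2). $\bm{1<\alpha<2}$:} For fixed $\alpha$ the order is $sM+kLr^{2/\alpha-1}$. The last term of \eqref{rate} describes the transition to Case (1) as $\alpha\downarrow1$.

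\paragraph{(3). $\bm{\alpha\equiv2}$:} We recover the minimax order $R_2\asymp sM+kL$ of \cite{cai,li}. Theorem \ref{thm_sharp} sharpens it to
\[
\Delta_2\sim\Big(\sqrt{2s\log(kd/s)}+\sqrt{2k\log(G/k)}\Big)^2,
\]
both for the normalized error $n\|\hat\beta-\beta^*\|_2^2/\sigma^2$ and for the critical sample size. The two search costs add through their square roots, and no tuning removes the cross term. No other exponent is rate optimal at all sparsity levels: $d=r=\lceil L\rceil$ gives $R_\alpha/R_2\gtrsim L^\gamma$, and $\gamma>0$ for $\alpha\ne2$.

\paragraph{(4). $\bm{2<\alpha<\infty}$:} There are two losses. The group search term is multiplied by $r^{(\alpha-2)/(2\alpha-2)}$, and the element-wise logarithm grows by $\min\{L,\gamma\log r\}$. When the group search term dominates, $\Delta_\alpha\sim2\gamma^\gamma(1-\gamma)^{1-\gamma}kLr^\gamma$. When $L\le\gamma\log r$, we get $\Delta_\alpha\sim2s\log(p/s)$, so the group penalty gains nothing over the LASSO to first order.

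\paragraph{(5). $\bm{\alpha\equiv\infty}$:} With $A=sM+s\min\{L,\frac12\log r\}$,
\[
R_\infty=A+\sqrt{sk}\,L,\qquad \Delta_\infty=A+\sqrt{A^2+skL^2}.
\]
The search term $k\log G$ displayed in \cite{negahban,zhang} for the $\ell_1/\ell_\infty$ penalty does not contradict this. Those bounds normalize the $\ell_\infty\to\ell_2$ norm of each block of $X$, which makes the restricted eigenvalue decay with $d$.

\section{Conclusion}
The optimally tuned generalized double sparsity estimator has worst-case squared error of order $\sigma^2R_\alpha/n$, and it needs of order $R_\alpha$ observations to be stable. For isotropic designs, $\Delta_\alpha$ gives both quantities to first order. Our results assume a Gaussian design, the closed forms assume equal group sizes, and the optimal tuning uses $s$, $k$ and $\sigma$. We have not shown that the constant $\Delta_\alpha$ persists for other designs.

\newpage
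\section*{Supplement}
We use four standard facts. See \cite{blm} for (F1) and (F2), and \cite{gordon,toh} for (F4).
\begin{enumerate}
\item[(F1)] A $K$-Lipschitz function of $z$ exceeds its mean by more than $Kx$ with probability at most $e^{-x^2/2}$. Its variance is at most $K^2$, so its mean and median differ by at most $K$.
\item[(F2)] If $\mathcal K$ is closed and $\pi_0=P(z\notin\mathcal K)\le1/2$, then Gaussian isoperimetry gives $P(\dist(z,\mathcal K)>t)\le\pi_0e^{-t^2/2}$ for $t\ge0$. Hence $\E\dist^2(z,\mathcal K)\le2\pi_0$.
\item[(F3)] By Jensen's inequality, the expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance matrix.
\item[(F4)] Let the matrix $Z$, the vectors $z,z'$ and the scalar $z_0$ have independent standard normal entries. If $u$ and $v$ range over nonempty compact sets and $\psi$ is continuous, then
\begin{multline*}
\E\min_u\max_v\{u^\top Zv+\|u\|_2\|v\|_2z_0+\psi(u,v)\}\\
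\ge\E\min_u\max_v\{\|v\|_2\langle z,u\rangle+\|u\|_2\langle z',v\rangle+\psi(u,v)\}.
\end{multline*}
Removing the $z_0$ term changes the left side by at most $\max\|u\|_2\max\|v\|_2$, and does not change it if both norms are constant.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem_explicit}]
Let $\mathcal K_g=a\B_\infty+bw_g\B_{q_g}=\{v\in\R^{p_g}:\|S_a(v)\|_{q_g}\le bw_g\}$. This is a ball of the $\epsilon q$-norm of \cite{zhang}. For $g\in T$, choose a subgradient $v_g$ of $\|\cdot\|_{\alpha_g}$ at $\beta_{(g)}$ that vanishes off the support of $\beta$. Then $\|v_g\|_{q_g}\le1$, so $\|v_g\|_2^2\le s_g^{(2/\alpha_g-1)_+}$. Define $\xi_{(g)}=a\sgn(\beta_{(g)})+bw_gv_g$ for $g\in T$, and $\xi_{(g)}=0$ otherwise. The first two terms of \eqref{explicit} bound $\|\xi\|_2$.

The set $\partial_{a,b}(\beta)$ contains $\xi+\prod_g\mathcal C_g$. Here $\mathcal C_g=\mathcal K_g$ for $g\notin T$, while for $g\in T$ the set $\mathcal C_g$ consists of the vectors of $a\B_\infty$ that vanish on the support of $\beta$. Shifting the Gaussian density gives
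\begin{equation}\label{moment}
\E(|z_1|-a)_+^u\le e^{-a^2/2}\,\E|z_1|^u,\qquad u\ge1 .
\end{equation}
We have $\kappa W\le\E\dist(\zeta,\partial_{a,b}(\beta))$. Applying (F3) within each group, and \eqref{moment} with $u=2$, we obtain
\begin{equation}\label{split}
\kappa W\le\|\xi\|_2+\Big(s+e^{-a^2/2}\sum_{g\in T}p_g+\sum_{g\notin T}\E\dist^2(z_{(g)},\mathcal K_g)\Big)^{1/2}.
\end{equation}
Each term of the last sum is at most $p_ge^{-a^2/2}$. We use this for $g\in\mathcal V$.

Now let $g\notin\mathcal V$. By \eqref{moment}, the bound $\E|z_1|^u\le u^{u/2}$ and Markov's inequality, the set
\[
\mathcal K^0=a_0\B_\infty+2\sqrt u\,(p_ge^{-a_0^2/2})^{1/u}\B_u
\]
has Gaussian measure at least $1/2$ for all $a_0\ge0$ and $u\ge1$. We claim that $\mathcal K_g\supseteq\mathcal K^0+\sqrt{2L}\,\B_2$ for suitable $a_0,u$. If $\alpha_g\le2$, take $a_0=a$ and the minimizing $u$ in $b_g^\circ(a)$, and use $\B_2\subseteq\B_u\subseteq\B_{q_g}$. If $\alpha_g>2$, take $a_0=a/2$ and $u=q_g$, and use one of the inclusions
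\[
\B_2\subseteq p_g^{1/q_g-1/2}\B_{q_g},\qquad \B_2\subseteq m^{-1/2}\B_\infty+m^{1/q_g-1/2}\B_{q_g}\quad(m=8L/a^2).
\]
The second holds because $|v_i|>m^{-1/2}$ implies $|v_i|^{q_g}\le m^{1-q_g/2}v_i^2$. This proves the claim.

By (F2), $P(z_{(g)}\notin\mathcal K_g)\le e^{-L}/2$, and so $\E\dist^2(z_{(g)},\mathcal K_g)\le e^{-L}$. These groups contribute at most $Ge^{-L}\le s$ to \eqref{split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_order}]
Put $m_0=r^{\min\{1,q/2\}}$. For $\alpha>2$ we have $s/m_0=kr^\gamma$ and $\log(ed/m_0)=M+\chi$.

\emph{Part (i).} H\"older's inequality gives $\sum_{g\in T}s_g^\theta\le kr^\theta$ for $\theta\in[0,1]$. Let $Q$ be the right side of \eqref{explicit}. In the first case of \eqref{tuning}, $pe^{-a^2/2}\le s$, so
\begin{equation}\label{up1}
Q\le\sqrt{2s(M+L)}+\sqrt{3s}.
\end{equation}
In the second case, $de^{-a^2/2}\le r$. Hence $\mathcal V=\emptyset$ and
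\begin{equation}\label{up2}
Q\le\sqrt{2sM}+\sqrt{2kLr^\gamma}+2\sqrt{qs}+\sqrt{3s}.
\end{equation}
In the third case, $de^{-a^2/8}\le m_0$ and $8L/a^2\le m_0$. Since $m_0^{1/q}=\sqrt r$ and $m_0^{2/q-1}=r^\gamma$, again $\mathcal V=\emptyset$, and $Q\le a\sqrt s+b\sqrt k+\sqrt{3s}$. In each case $Q^2\lesssim R_\alpha$.

\emph{Part (ii), Step 1: reductions and the vector $\beta^0$.} Since $\|h\|_\Sigma\le\|h\|_2$, (F3) shows that $W(a,b;\beta)$ is at least $\kappa$ times the value of $W(a/\kappa,b/\kappa;\beta)$ for identity covariance. So we may bound $W_*$ assuming $\Sigma=I$. Replace $k$ by $\min\{k,\lceil G/2\rceil\}$, $r$ by $\lfloor r\rfloor$, and $s$ by their product. This shrinks the class and decreases $R_\alpha$ by at most an absolute factor.

Let $T$ consist of $k$ groups with the largest weights, and let $\bar w$ be the smallest weight in $T$. At least $G'=G-k+1\ge\lceil G/2\rceil$ groups have weight at most $\bar w$. Let $\beta^0$ vanish outside $T$, and give each group of $T$ exactly $r$ nonzero entries, equal to
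\[
(1,1,\dots,1)\quad\text{if }\alpha\le2,\qquad (1,1/r,\dots,1/r)\quad\text{if }\alpha>2.
\]
For the original $\Sigma$ we have $\Omega_2(h)\le w_{\max}\sqrt p\,\|h\|_\Sigma/\kappa$, $\Omega_2(\beta^0)\ge w_{\max}$ and $\|\beta^0\|_\Sigma\le\sqrt p$. The same bounds hold for $\Omega_1$ with $w_{\max}$ replaced by $1$. Thus $\Gamma(\beta^0)\le p/\kappa$.

Fix $a,b\ge0$, and write $W=W(a,b;\beta^0)$ and $\bar b=b\bar w$.

\emph{Step 2: the levels cannot be large.} By Jensen's inequality, $W\ge\dist(0,\partial_{a,b}(\beta^0))$. If $\alpha\le2$, every subgradient equals $a+bw_gr^{-1/q}$ on the support in group $g$. If $\alpha>2$, every subgradient is at least $a$ on the support. Moreover, the gradient of $\|\cdot\|_\alpha$ at $\beta^0_{(g)}$ has first entry $(1+(r-1)r^{-\alpha})^{-1/q}\ge(1+1/r)^{-1}$, read as $1$ when $\alpha=\infty$. Therefore
\begin{equation}\label{bias}
\begin{aligned}
\sqrt s\,(a+\bar br^{-1/q})&\le W&&(\alpha\le2),\\
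s\,(a^2+\bar b^2/r)&\le(1+1/r)^2W^2&&(\alpha>2).
\end{aligned}
\end{equation}
In both cases $a$ and $\bar bm_0^{-1/q}$ are at most $2W/\sqrt s$.

\emph{Step 3: the levels cannot be small.} For integers $1\le m\le d$ and $1\le j\le G'$, put $D=\lfloor d/m\rfloor$, $J=\lfloor G'/j\rfloor$ and $\Lambda=\log D+m^{-1}\log J$. We claim that
\begin{equation}\label{key}
a+\bar bm^{-1/q}+\frac{W}{\sqrt{jm}}\ge\max\Big\{\sqrt{2\Lambda}-3,\ \sqrt{2/\pi}\Big\}.
\end{equation}
Among the groups of weight at most $\bar w$, form $j$ disjoint bundles of $J$ groups. In each group form $m$ disjoint blocks of $D$ coordinates. Let $Y_g$ be the average over these blocks of the largest $|z_i|$ in the block, and let $\mu$ be the expected maximum of $Y_g$ over a bundle.

In each bundle select the group with the largest $Y_g$, and in each of its blocks select the maximizing coordinate. Let $v_i=\sgn(z_i)/\sqrt{jm}$ at the selected coordinates and $v_i=0$ elsewhere. Then $\|v\|_2=1$, $\E\langle z,v\rangle=\sqrt{jm}\,\mu$, and
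\[
f_{a,b}(v)\le a\Omega_1(v)+b\Omega_2(v)\le\sqrt{jm}\,(a+\bar bm^{-1/q}).
\]
By \eqref{width}, the left side of \eqref{key} is at least $\mu$. Clearly $\mu\ge\E|z_1|=\sqrt{2/\pi}$.

For the other bound we may assume $t=\sqrt{2\Lambda}-2\ge0$. With $\theta=J^{-1/m}$,
\[
P(|z_1|\ge t)\ge\sqrt{2/\pi}\,e^{-(t+1)^2/2}\ge3e^{-(t+2)^2/2}=3\theta/D .
\]
So a block maximum is at least $t$ with probability at least $1-e^{-3\theta}$. If $\theta>1/2$, this exceeds $1/2$, and by (F1) each block maximum has mean at least $t-1$. If $\theta\le1/2$, then $1-e^{-3\theta}\ge\theta$, so $P(Y_g\ge t)\ge\theta^m=1/J$. The maximum of $Y_g$ over a bundle is then at least $t$ with probability at least $1-1/e$, and it is $1$-Lipschitz. In either case $\mu\ge t-1$, which proves \eqref{key}.

\emph{Step 4: choice of $m$ and $j$.} Let $0\le x\le\min\{L-1,\log r\}$. Apply \eqref{key} with $m=\lfloor re^{-x}\rfloor$ and $j=\lceil ke^x/2\rceil\le G'$. Then $jm\ge s/4$, and the square of the right side of \eqref{key} is at least
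\[
c(1+\Lambda)\gtrsim M+x+(L-x)e^x/r .
\]
Since $ke^x\le s$, we have $sx+k(L-x)e^x\ge\max\{sx,kLe^x\}$. Together with Step 2, this gives
\begin{equation}\label{family}
W^2\gtrsim\min\big\{1,(re^{-x}/m_0)^{2/q}\big\}\,\big(sM+sx+kLe^x\big).
\end{equation}
Note that $R_\alpha\le sM+2sL$ and $M\ge1$.

If $\alpha>2$, take $x=\min\{L-1,\gamma\log r\}$. The minimum in \eqref{family} is then $1$. For $x=\gamma\log r$ the last factor is $R_\alpha$, and for $x=L-1$ it is at least $s(M+L)/2$. Thus $W^2\gtrsim R_\alpha$.

If $\alpha\le2$, the minimum in \eqref{family} is $e^{-2x/q}$. The choice $x=\min\{L-1,q,\log r\}$ gives $W^2\gtrsim sM+s\min\{L,q\}$, whichever of the three values is taken. It remains to obtain the term $kLr^\gamma$. If $\log r\le L-1$, it follows from $x=\log r$. Otherwise
\[
kLr^\gamma=sLr^{-2/q}\le e\,sLe^{-2L/q}\le e\,s\min\{L,q\}.
\]
Since $a$ and $b$ were arbitrary, the proof is complete.
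\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_const}]
We keep the notation of the previous proof. The function $\Theta_q$ is nondecreasing and homogeneous of degree one. Adding feasible points shows that $\sqrt{\Theta_q}$ is subadditive. The constraint at $u=1$ and the feasible point $x_1=x_2=\sqrt{A+B}$ give $(A+B)/2\le\Theta_q(A,B)\le2(A+B)$. Hence $\Theta_q$ is continuous. The rounding in Step 1 changes $\Delta_\alpha$ by a factor $1+o(1)$, so in the lower bounds we may take $r$ to be an integer.

\emph{The case $1<\alpha\le2$.} The upper bound is \eqref{up2}, because $L,M\to\infty$. For the lower bound take any sequence $(a,b)$ and fix an integer $N\ge1$. By \eqref{key} with $(m,j)=(Nr,k)$ and by \eqref{bias},
\begin{equation}\label{lowa}
a\sqrt s\ge(1-o(1))\sqrt{2sM}-2N^{-1/q}W .
\end{equation}
Along indices with $L\le2\log r$ we have $kLr^\gamma=o(s)$, so this term of $\Delta_\alpha$ is negligible. Along the other indices $s/G=re^{1-L}\to0$. There we apply \eqref{key} with $(m,j)=(1,s)$, for which $\Lambda\ge L-O(1)$, and obtain
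\begin{equation}\label{lowb}
\sqrt s\,\bar br^{-1/q}\ge(1-o(1))\sqrt{2kLr^\gamma}-2r^{-1/q}W .
\end{equation}
Inserting \eqref{lowa} and \eqref{lowb} into \eqref{bias} gives $(1+2N^{-1/q}+o(1))W\ge(1-o(1))\sqrt{\Delta_\alpha}$. Now let $N\to\infty$.

\emph{The case $\alpha>2$, upper bound.} Put $A=M+\min\{L,\chi\}$ and $B=L/m_0$, so that $\Delta_\alpha=2s\Theta_q(A,B)$ and $A\to\infty$. If $L\le\chi$, use \eqref{up1} and $\Theta_q(A,B)\ge A$.

Otherwise $A=\log(ed/m_0)$. Fix $\theta>1$ and let $K=\E e^{z_1^2/(2\theta^2)}<\infty$. Let $(x_1,x_2)$ attain $\Theta_q(2A,2B+2K)$. Necessarily $x_1^2\ge2A$ and $x_2>0$. Take $a=\theta x_1$ and $b=\theta\sqrt r\,x_2$, and set $V_i=(|z_i|/\theta-x_1)_+/x_2$. When $V_i>0$, the constraint at $u=V_i$ reads $(B+K)V_i^q\le z_i^2/(2\theta^2)-A$. Hence
\[
\E e^{(B+K)V_i^q}\le1+Ke^{-A}.
\]
The event $z_{(g)}\notin\mathcal K_g$ is the event $\sum_{i\in(g)}V_i^q>r^{q/2}=m_0$. By Markov's inequality, its probability is at most
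\[
\exp\{Kde^{-A}-(B+K)m_0\}\le e^{-L}<1/2.
\]
By (F2), the last sum in \eqref{split} is at most $2Ge^{-L}\le s$. Also $kde^{-a^2/2}\le s$. Thus $W\le\|\xi\|_2+\sqrt{3s}$. Since $\|v_g\|_1\le s_g^{1/\alpha}$ and $\|v_g\|_2\le1$,
\[
\|\xi\|_2^2\le a^2s+2abkr^{1/\alpha}+b^2k\le2\theta^2s\,\Theta_q(A,B+K)\,(1+r^{1/\alpha-1/2})=(\theta^2+o(1))\Delta_\alpha .
\]
Letting $\theta\downarrow1$ sufficiently slowly gives the claim.

\emph{The case $\alpha>2$, lower bound.} Take any sequence $(a,b)$ and put $E=A+B$. It suffices to consider a subsequence along which $W^2/(2sE)$ has a finite limit. By \eqref{bias} we may also assume that
\[
\frac AE\to A_0,\qquad\frac BE\to B_0,\qquad\frac{a}{\sqrt{2E}}\to x_1,\qquad\frac{\bar b}{\sqrt{2rE}}\to x_2,
\]
and then $\lim W^2/(2sE)\ge x_1^2+x_2^2$. Since $\Delta_\alpha/(2sE)\to\Theta_q(A_0,B_0)$, it remains to show that $(x_1,x_2)$ is feasible for $\Theta_q(A_0,B_0)$.

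Fix $u>0$ and an integer $N\ge1$, and take
\[
m=\big\lceil\max\{m_0u^{-q},\,Ns/G'\}\big\rceil,\qquad j=\lceil Ns/m\rceil .
\]
Then $j\le G'$, $jm\ge Ns$, $m^{-1/q}\le u/\sqrt r$, and eventually $m\le d$. Also
\[
\log D\ge\min\{\log(d/m_0),\log(dG/s)\}-O(1)=A-O(1).
\]
If $B_0>0$, then $L\ge m_0$ eventually, so $\log r=o(L)$ and $s/G'\to0$. In that case $m\sim m_0u^{-q}$ and $\log J\ge L-\log r-O(1)$, so $m^{-1}\log J\ge(1-o(1))Bu^q$. Whether or not $B_0>0$, we conclude that $\liminf\Lambda/E\ge A_0+B_0u^q$. Divide \eqref{key} by $\sqrt{2E}$, pass to the limit, and let $N\to\infty$. This gives $x_1+x_2u\ge\sqrt{A_0+B_0u^q}$. The case $u=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_swap}]
Let $\phi(z;a,b)$ be the maximum in \eqref{width}. It is $1$-Lipschitz in $z$. It is convex and Lipschitz in $(a,b)$, uniformly in $z$. The choice $h=-\beta/\|\beta\|_\Sigma$ gives $\phi\ge c_\beta(a+b)-\|z\|_2$ for some $c_\beta>0$. The same direction satisfies Slater's condition, so Lagrange duality gives $\min_{a,b\ge0}\phi=\max_{h\in U}\langle\zeta,h\rangle$.

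Put $\psi(z,a)=\min_{b\ge0}\phi(z;a,b)$, which is convex in $a$. For $a_0\ge0$ let
\[
\psi_-(z)=\min_{0\le a\le a_0}\psi(z,a),\qquad\psi_+(z)=\min_{a\ge a_0}\psi(z,a).
\]
The mean $\E(\psi_+-\psi_-)$ is continuous in $a_0$, nonpositive at $0$, and tends to $+\infty$. Choose $a_0$ where it vanishes. The difference is $2$-Lipschitz, so $\E|\psi_+-\psi_-|\le2$ by (F1). By convexity,
\[
\psi(z,a_0)\le\max\{\psi_-,\psi_+\}=\min_{a\ge0}\psi(z,a)+|\psi_+-\psi_-|.
\]
Thus $\E\psi(z,a_0)\le\omega(U)+2$. The same argument for $b\mapsto\phi(z;a_0,b)$ gives $b_0$ with $W(a_0,b_0;\beta)\le\omega(U)+4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Let $f=f_{a,b}$, taken at $\beta^*$. We may write $X^\top\varepsilon=\|\varepsilon\|_2\zeta$ with $\zeta\sim\mathcal N(0,\Sigma)$. By (F4), with $z'$ standard Gaussian in $\R^n$,
\[
\E\min_{\|h\|_\Sigma=1}\{\|Xh\|_2+f(h)\}\ge\E\|z'\|_2-W\ge\sqrt n-1-W .
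\]
By (F1) and homogeneity, with probability at least $1-2e^{-x^2/2}$ we have, for all $h$,
\begin{equation}\label{events}
\langle\zeta,h\rangle\le f(h)+\bar W\|h\|_\Sigma,\qquad \|Xh\|_2\ge(\sqrt n-\bar W)\|h\|_\Sigma-f(h).
\end{equation}
Inserting a fixed vector in \eqref{width} also shows that $f(h)+\bar W\|h\|_\Sigma\ge0$ for all $h$.

Let $h=\hat\beta-\beta^*$. The optimality condition is $X^\top(\varepsilon-Xh)=\nu\sigma\sqrt n\,\hat\xi$ with $\hat\xi\in\partial_{a,b}(\hat\beta)$. Monotonicity of the subdifferential gives $\langle\hat\xi,h\rangle\ge f(h)$. Therefore
\[
\|Xh\|_2^2\le\|\varepsilon\|_2\langle\zeta,h\rangle-\nu\sigma\sqrt nf(h)\le\sigma\sqrt n\,\{\bar W\|h\|_\Sigma-(\nu-1)f(h)\}\le\nu\sigma\sqrt n\,\bar W\|h\|_\Sigma .
\]
The expression in braces must be nonnegative, so $f(h)\le\bar W\|h\|_\Sigma/(\nu-1)$. Then \eqref{events} gives $\|Xh\|_2\ge(1-\vartheta)\sqrt n\|h\|_\Sigma$, and the first claim follows. For \eqref{general}, take $x=Q$ and $\bar W=3Q/\kappa$, so that $\vartheta\le1/2$, and use $\|h\|_2\le\|h\|_\Sigma/\kappa$.
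\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
We show that every point within distance $\rho$ of $\beta^*$ is beaten by another point, whose residual is no larger and whose two penalties are strictly smaller.

Normalize $\|\beta^0\|_\Sigma=1$. Write $\Gamma=\Gamma(\beta^0)\ge1$ and $\omega_0=\omega(U)$, with $U$ as in Lemma \ref{lem_swap} at $\beta^0$. The statement is vacuous unless $\eta^2W_*$ exceeds a large absolute constant. So we may assume $\omega_0\ge(1-\eta/2)W_*$, and then $(1-\eta)W_*\le(1-\eta/2)\omega_0$. Let $F(u)=(\|\varepsilon\|_2^2+nu^2)^{1/2}$. After renaming $\eta/2$ as $\eta$, condition \eqref{rho} gives
\begin{equation}\label{slope}
F'(\rho)\le(1-\eta)\omega_0 .
\end{equation}
Put $\rho'=\eta\rho/4$, $\delta=\eta^2\rho/100$ and $x=\eta^2\omega_0/32-3$. We may assume $x>0$.

\emph{Step 1: linearization.} For $j=1,2$, let $f_j$ be the directional derivative of $\Omega_j/\Omega_j(\beta^0)$ at $\beta^0$. It is sublinear, $f_j(-\beta^0)=-1$, and $|f_j(h)|\le\Gamma\|h\|_\Sigma$. The difference quotients of a convex function decrease to its directional derivative. By homogeneity and Dini's theorem, there is $t_0$ such that for $t\ge t_0$ and $\|h\|_\Sigma\le2\rho$,
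\begin{equation}\label{linear}
f_j(h)\le\frac{\Omega_j(t\beta^0+h)-\Omega_j(t\beta^0)}{\Omega_j(\beta^0)}\le f_j(h)+\delta .
\end{equation}

\emph{Step 2: cells.} Give each $h$ with $\|h\|_\Sigma\le\rho$ the label
\[
(i_0,i_1,i_2)=\big(\lfloor\|h\|_\Sigma/\delta\rfloor,\lfloor f_1(h)/\delta\rfloor,\lfloor f_2(h)/\delta\rfloor\big).
\]
At most $C\Gamma^2\eta^{-6}$ labels occur. For each of them define the deterministic compact sets
\begin{align*}
H&=\{h:\|h\|_\Sigma\le(i_0+1)\delta,\ f_1(h)\le(i_1+1)\delta,\ f_2(h)\le(i_2+1)\delta\},\\
H^\circ&=\{h\in H:\|h\|_\Sigma\ge i_0\delta\},\qquad H'=H+\rho'U-3\delta\beta^0 .
\end{align*}
The set $H'$ is convex, and $\omega(H')=\omega(H)+\rho'\omega_0$. All three sets lie in the $\|\cdot\|_\Sigma$ ball of radius
\[
\bar\rho=i_0\delta+\rho'+4\delta\le(1+0.29\eta)\rho\le2\rho .
\]
If $h$ has this label, then $h\in H^\circ$, and $f_j(h')\le f_j(h)-2\delta$ for all $h'\in H'$. By \eqref{linear},
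\begin{equation}\label{smaller}
\Omega_j(\beta^*+h')<\Omega_j(\beta^*+h),\qquad h'\in H',\ j=1,2 .
\end{equation}

\emph{Step 3: residuals.} Let $z'$ be standard Gaussian in $\R^n$. Decompose it into its component $z_1'$ along $\varepsilon$ (along any fixed direction if $\varepsilon=0$) and the remainder $z'_\perp$. The triangle inequality in the plane gives, for $u\ge0$,
\[
\big|\,\|\varepsilon\pm uz'\|_2-F(u)\big|\le u\big\{(z_1')^2+(\|z'_\perp\|_2-\sqrt n)^2\big\}^{1/2}.
\]
The last factor has mean at most $2$, because $\E(\|z'_\perp\|_2-\sqrt n)^2\le\E(\|z'_\perp\|_2^2-n)^2/n\le2$.

With $v$ ranging over the unit sphere of $\R^n$, define
\[
\Phi^\circ=\min_{h\in H^\circ}\max_v\langle v,\varepsilon-Xh\rangle,\qquad \Phi'=\max_v\min_{h\in H'}\langle v,\varepsilon-Xh\rangle .
\]
Then $\Phi^\circ=\min_{H^\circ}\|\varepsilon-Xh\|_2$. Since $H'$ is convex, the minimax theorem on the unit ball gives $\min_{H'}\|\varepsilon-Xh\|_2=(\Phi')_+$. Apply (F4) to $\Phi^\circ$ and to $-\Phi'$, using $\min\max\ge\max\min$ in the second case:
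\begin{align*}
\E\Phi^\circ&\ge\E\min_{H^\circ}\big\{\big\|\varepsilon+\|h\|_\Sigma z'\big\|_2-\langle\zeta,h\rangle\big\}-2\rho\ \ge\ F(i_0\delta)-\omega(H)-6\rho,\\
-\E\Phi'&\ge\E\max_{H'}\big\{\langle\zeta,h\rangle-\big\|\varepsilon-\|h\|_\Sigma z'\big\|_2\big\}-2\rho\ \ge\ \omega(H')-F(\bar\rho)-6\rho .
\end{align*}
Both $\Phi^\circ$ and $\Phi'$ are $2\rho$-Lipschitz functions of $X\Sigma^{-1/2}$. By (F1) and a union bound, outside an event of probability at most $C\Gamma^2\eta^{-6}e^{-x^2/2}$, every label satisfies
\begin{equation}\label{gap}
\Phi'-\Phi^\circ\le F(\bar\rho)-F(i_0\delta)-\rho'\omega_0+4\rho(3+x).
\end{equation}
The derivative $F'$ is nondecreasing, and $F'(\theta u)\le\theta F'(u)$ for $\theta\ge1$. By \eqref{slope},
\[
F(\bar\rho)-F(i_0\delta)\le(\rho'+4\delta)F'(\bar\rho)\le(1+0.16\eta)(1+0.29\eta)(1-\eta)\rho'\omega_0\le(1-\eta/2)\rho'\omega_0 .
\]
Since $4\rho(3+x)=\eta\rho'\omega_0/2$, inequality \eqref{gap} gives $\Phi'\le\Phi^\circ$.

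\emph{Step 4: conclusion.} On this event, let $\|h\|_\Sigma\le\rho$ and consider its label. Some $h'\in H'$ satisfies
\[
\|\varepsilon-Xh'\|_2=(\Phi')_+\le\Phi^\circ\le\|\varepsilon-Xh\|_2 .
\]
By \eqref{smaller}, $\beta^*+h$ does not solve \eqref{est} for any $\lambda>0$ and $\tau\in[0,1]$. Finally, $e^{-x^2/2}\le C\exp(-c\eta^4W_*^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For (i), use Lemma \ref{lem_order}(i) and \eqref{general} with $Q=C\sqrt{R_\alpha}$, where $C\ge\sqrt2$. For (ii), apply Theorem \ref{thm_lower} to the vector of Lemma \ref{lem_order}(ii), with $\eta=1/2$ and $\rho=\sigma W_*/(2\sqrt n)$, and use $\|h\|_2\ge\|h\|_\Sigma$. If $n\le W_*^2/4$, every $\rho>0$ is allowed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_sharp}]
Fix $\eta'>0$, small in terms of $\eta$. With probability tending to one, $(1-\eta')\sigma\le\|\varepsilon\|_2/\sqrt n\le(1+\eta')\sigma$. We condition on such an $\varepsilon$.

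For the upper bounds, apply Theorem \ref{thm_upper} with noise level $(1+\eta')\sigma$, the sequence $(a,b)$ of Lemma \ref{lem_const}, and $x=\Delta_\alpha^{1/4}$. We may take $\bar W=(1+o(1))\sqrt{\Delta_\alpha}$ uniformly over $\F(s,k)$. In (i), take $\nu=1+\eta'$, so that $\vartheta\to0$. In (ii), take $\nu$ so large that $\nu/(\nu-1)<\sqrt{1+\eta}$, so that $\limsup\vartheta<1$.

For the lower bounds, apply Theorem \ref{thm_lower} to $\beta^0$, with noise level $(1-\eta')\sigma$ and parameter $\eta'$. Lemma \ref{lem_const} gives $W_*^2\ge(1-o(1))\Delta_\alpha$. So \eqref{rho} eventually holds for $\rho^2=(1-\eta)\sigma^2\Delta_\alpha/n$, and it holds for every $\rho$ if $n\le(1-\eta)\Delta_\alpha$. Finally, $\Gamma(\beta^0)\le p$ and $\Delta_\alpha\gtrsim sM+kL$. By \eqref{logp}, $\Delta_\alpha/\log p\to\infty$, so the failure probability tends to zero.
\end{proof}

\end{document}
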